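# A Short Proof of Convergence for Zeroth-Order Optimization with Query Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu et al. (2025) identify finite-difference zeroth-order optimization with single-step policy optimization and use this view to design the algorithm ZoAR. Their main technical theorem is a convergence bound for ZoAR. Its proof needs a bias–variance decomposition, two moment lemmas, an auxiliary iterate sequence and five separate error estimates. We replace these with one estimate for a single stale query and one telescoping sum. This gives an explicit rate with no residual bias term and no variance assumption. The original bound follows, with its original constants, at every accuracy when the smoothing radius is at most $4d$, and at every sufficiently small accuracy otherwise. An example shows that the printed bound is false if both conditions are dropped.

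## 1. Introduction

Zeroth-order optimization (ZOO) minimizes a function from noisy evaluations alone. Qiu et al. (2025), called *the source* below, read the finite-difference estimator as REINFORCE with a baseline. This leads them to ZoAR, which averages its baseline over recent iterations, reuses old queries, and applies the adaptive update of Shu et al. (2025). Their equivalence theorems are direct substitutions, recalled in Sec. 3.3. The result with a long proof is the convergence theorem, stated informally as their Thm. B.6 and formally as their Thm. C.4. That theorem is our subject. Related work is discussed in Appx. A.

Our **first** contribution is a short proof of an explicit rate for ZoAR (Thm. 3.2). Momentum and query reuse both make the update an average of old queries, so we treat them together. A query of age $j$ gives the descent of the current gradient up to an error linear in $j$ (Lemma 3.1), and the mean age is at most $N/(1-\beta_1)$. The decoupling step adapts ideas of Zaheer et al. (2018) and Défossez et al. (2022).

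Our **second** contribution is to recover both forms of the source's theorem. The informal form holds with its bias constant $B_2$ equal to zero (Cor. 3.3). The formal form follows by substituting the prescribed parameters (Thm. 3.4). No result of the source is used.

Our **third** contribution concerns the scope of the statement. The source takes the smoothing radius $\mu$ to be small without quantifying this. We show that $\mu\le 4d$ suffices and that some such condition is necessary (Prop. 3.5).

## 2. Preliminaries

**Problem Setup.** Let $F(\theta)=\mathbb E_\xi f(\theta;\xi)$ on $\mathbb R^d$. Throughout, we assume
$$|f(\theta;\xi)|\le C,\qquad |\nabla_iF(\theta)-\nabla_iF(\theta')|\le L_1\|\theta-\theta'\|\quad (i\in[d]).$$
As in Appx. C.4 of the source, $F_\mu(\theta)$ is the average of $F$ over the ball of radius $\mu$ about $\theta$. We write
$$L=L_1\sqrt d,\qquad M=4Cd/\mu,\qquad \Delta=F_\mu(\theta_0)-\inf F_\mu\le 2C .$$

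**The Algorithm.** Fix $\eta,\zeta>0$, $\beta_1,\beta_2\in(0,1)$ and integers $N,K\ge1$, and put $\alpha=1-\beta_1$. Start from $\theta_0$, $m_0=0$ and a vector $v_0$ with positive entries. Step $t$ makes $K$ queries
$$y_{t,k}=f(\theta_{t-1}+\mu u_{t,k};\xi_{t,k}).$$
The direction $u_{t,k}$ is uniform on the unit sphere. It is independent of $\xi_{t,k}$, and the pair is independent of earlier steps. The queries of one step may share their sample $\xi$.

Let $W_t=\{\max(1,t-N+1),\dots,t\}$ be the history window. The source's theorem uses the baseline
$$b_t=\frac1{|W_t|}\sum_{r\in W_t}F_\mu(\theta_{r-1}).$$
The gradient estimate and the update are
$$X_{t,r,k}=\frac d\mu\,(y_{r,k}-b_t)\,u_{r,k},\qquad g_t=\frac{c_t}{K|W_t|}\sum_{r\in W_t}\sum_{k=1}^K X_{t,r,k},$$
$$m_t=\beta_1m_{t-1}+\alpha g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)m_t^2,\qquad \theta_t=\theta_{t-1}-\eta P_tm_t,$$
where the square is coordinatewise and $P_t=\operatorname{diag}(v_t+\zeta)^{-1/2}$.

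The source normalizes $g_t$ in three ways. With $n=K|W_t|$, its pseudocode has $c_t=n/(d(n-1))$, its variance calculation has $c_t=1/d$, and its bound on the size of $g_t$ has $c_t=1$. To cover all three, we allow any deterministic $c_t\in[c,2]$ with $c\ge1/d$.

**Basic Bounds.** Write $h_t=\nabla F_\mu(\theta_t)$ and $\rho=\eta M/\sqrt\zeta$. We use the following standard facts (proof in Appx. B.1). The gradient $\nabla F_\mu$ is $L$-Lipschitz, and
$$\nabla F_\mu(\theta)=\tfrac d\mu\,\mathbb E_u[(F(\theta+\mu u)-b)\,u]\quad\text{for every }b\in\mathbb R, \tag{1}$$
$$\|\nabla F-\nabla F_\mu\|\le\mu L,\qquad \|\nabla F_\mu\|\le\min\{M/4,\sqrt{2LC}\}, \tag{2}$$
$$\|m_t\|\le M,\qquad \|P_t\|\le 1/\sqrt\zeta,\qquad \|\theta_t-\theta_{t-1}\|\le\rho . \tag{3}$$

## 3. A Stale-Query Analysis of ZoAR

We first give an explicit rate (Sec. 3.1) and then deduce the source's formal bound (Sec. 3.2).

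### 3.1 Convergence from a Single Query

Define the preconditioned squared gradient and the error per unit of age by
$$Q_t=\mathbb E\langle P_th_t,h_t\rangle,\qquad D=\frac{L\eta M^2}{\zeta}+\frac{(1-\beta_2)M^4}{\zeta^{3/2}} .$$
The analysis rests on the following estimate (proof in Appx. B.2).

**Lemma 3.1 (Stale Query).** *For $1\le s\le t$, $r\in W_s$ and $k\in[K]$,*
$$\mathbb E\langle P_th_t,X_{s,r,k}\rangle\ge Q_t-3(t-s+N)D .$$

**Remark.** The lemma concerns one query, and the rest of the argument is linear in the queries. We therefore never need the covariance between two queries.

Averaging the lemma and telescoping gives the rate (proof in Appx. B.3).

**Theorem 3.2 (Explicit Rate).** *Let $\Lambda=\sqrt{\beta_2\|v_0\|+M^2+\zeta}$. For every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F_\mu(\theta_t)\|^2\le\Lambda\left(\frac{\Delta}{c\eta T}+\frac{M^2}{\alpha\sqrt\zeta\,T}+\frac{7ND}{c\alpha}\right).$$

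**Corollary 3.3 (Convergence, Informal Form).** *Let $\eta=\Theta(\epsilon^2)$, $1-\beta_2=O(\epsilon^2)$ and $T=\Omega(\epsilon^{-4})$, with the other parameters fixed. For a constant $B_0$ independent of $\epsilon$,*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|\le B_0\,\epsilon+\mu L_1\sqrt d .$$

**Remark.** Thm. B.6 of the source asserts inequality (6) below for some constants $B_1,B_2$ independent of $\epsilon$. The corollary proves it with $B_1=B_0^2$ and $B_2=0$. In particular, query reuse leaves no bias in the limit.

### 3.2 Recovering the Original Constants

Put $\kappa=\beta_1/\sqrt{\beta_2}$. In our notation, Thm. C.4 of the source prescribes
$$\eta=\frac{\alpha(1-\kappa)\epsilon^2}{128Ld},\qquad 1-\beta_2=\min\left\{\frac{\alpha^2\eta\sqrt\zeta\,\epsilon^2}{4dM^2},\ \frac{\alpha^2\epsilon^2}{4\beta_1^2d\sqrt\zeta}\right\}, \tag{4}$$
and takes equality in
$$T\ge\max\left\{\frac{4dM^2}{\alpha^2\eta^2\sqrt\zeta\,\epsilon^2},\ \frac{8(1-\kappa)}{\alpha\eta\epsilon^2},\ \frac{64L\eta}{\alpha(1-\kappa)(1-\beta_2)\epsilon^2}\sum_{i=1}^d\ln\Big(\beta_2^T+\frac{M^2}{4v_{0,i}}\Big)\right\}. \tag{5}$$

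Its constants involve a Lipschitz constant $L_0$ of $F$, variance bounds $\sigma_\xi^2$ for $f(\theta;\xi)$ and $\sigma_\mu^2$ for $F(\theta+\mu u)$, and a bound $|\nabla_iF_\mu(\theta_t)|\le G_\mu$. They are
$$V=\frac{\sigma_\xi^2+\sigma_\mu^2}{NK\mu^2},\qquad U=\frac{L_0^2\eta^2d(N^2-1)}{3(1-\beta_2)N^2K\mu^2},\qquad \omega=\frac{2(1+\beta_1)\alpha^2\beta_2}{(\beta_2-\beta_1^2)(1-\beta_2)},$$
$$C_N=\frac{2\alpha^2N^2-3\alpha(1-3\beta_1)N-\beta_1(2-13\beta_1)+1}{6\beta_1(1+\beta_1)}\ge1,$$
$$B_1=\sqrt{d\beta_2\|v_0\|+\frac{2\beta_1(1+\beta_1)^2L^2\eta^2d\,C_N}{\alpha^2(1-\beta_2)}}+\sqrt{\omega U},\qquad \Xi=B_1+\sqrt{\omega V},$$
$$A=(1+\beta_1)\sqrt{\frac{2}{\beta_1(1-\beta_2)}},\qquad G=\frac{2G_\mu}{\sqrt\zeta}\sqrt{d\Big(V+U+\frac{L^2\eta^2d(N-1)}{2(1-\beta_2)}\Big)},$$
and $B_2=AG+(\zeta^{1/4}+\sqrt\Xi)\sqrt G$. The resulting bound is the following (proof in Appx. B.4).

**Theorem 3.4 (Convergence, Formal Form).** *Let $0<\beta_1<\sqrt{\beta_2}$, and let (4) and (5) hold. If $\mu\le4d$, then for every $\epsilon>0$,*
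$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\theta_t)\|\le A\epsilon^2+\big(\zeta^{1/4}+\sqrt\Xi\big)\epsilon+\mu L_1\sqrt d+B_2 . \tag{6}$$
*For any other $\mu$, (6) holds for all sufficiently small $\epsilon$.*

**Remark.** The excluded endpoints $\beta_1=0$ and $\beta_1=\sqrt{\beta_2}$ give $A=\infty$ and $\eta=0$, respectively. The proof still works when $V$ and $U$ are replaced by zero. The horizon (5) is reproduced as printed, although its first entry appears to have a stray factor of $\eta$ and its second to lack $\Delta$. Appx. B.4 also covers the horizon with these two points repaired.

The source's experiments all have $\mu\le0.5$. Its convention that $\mu$ is small cannot be dropped (proof in Appx. B.5).

**Proposition 3.5 (Failure for Unrestricted Radius).** *There is an instance with $d=1$ and large $\mu$ that satisfies (4) and all the assumptions above, but violates (6) at the least $T$ satisfying (5).*

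### 3.3 Equivalence with Policy Optimization

For completeness we recall Thms. 3.1–3.3 of the source. The argument is the source's own substitution.

If the policy $\pi_\theta$ is the law of $x=\theta+\mu u$, then $\mathbb E_{x\sim\pi_\theta}F(x)=\mathbb E_uF(\theta+\mu u)$. This is the equivalence of objectives.

For $\pi_\theta=\mathcal N(\theta,\mu^2I)$, we have $\nabla_\theta\ln\pi_\theta(x)=u/\mu$ and $\pi_\theta(x)=(2\pi\mu^2)^{-d/2}e^{-\|u\|^2/2}$. A REINFORCE term with baseline $f(\theta;\xi)$ and weight $\gamma=\pi_\theta(x)/p(x)$ is therefore $\gamma$ times the finite difference $(f(x;\xi)-f(\theta;\xi))u/\mu$. For Gaussian, spherical and coordinate directions, $p$ is respectively $\pi_\theta$, the surface density $\Gamma(d/2)/(2\pi^{d/2}\mu^{d-1})$, and the mass $1/d$. Division gives the three constants
$$\gamma=1,\qquad \gamma=\frac{2^{1-d/2}e^{-1/2}}{\mu\,\Gamma(d/2)},\qquad \gamma=\frac{d\,e^{-1/2}}{(2\pi\mu^2)^{d/2}} .$$

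## 4. Conclusion

The convergence of ZoAR follows from bounding how much the iterate and the preconditioner change while a query is in use. One such bound handles momentum, query reuse and the averaged baseline together. It gives the theorem of Qiu et al. (2025) and shows that their bias constant is asymptotically unnecessary.

## References

- Agarwal, A. and Duchi, J. C. Distributed delayed stochastic optimization. In *Proc. NIPS*, 2011.
- Chen, L., Qiu, J., Wei, C., Shu, Y., and He, K. The cost of mismatch: Noise amplification in zeroth-order reinforcement learning. arXiv:2611.03260, 2026.
- Dbouk, H., Gazagnadou, N., Reisser, M., and Louizos, C. On adaptivity in zeroth-order optimization. arXiv:2605.03869, 2026.
- Défossez, A., Bottou, L., Bach, F., and Usunier, N. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.
- Flaxman, A. D., Kalai, A. T., and McMahan, H. B. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *Proc. SODA*, 2005.
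- Jung, H., Shin, S., and Lee, N. Mitigating staleness in asynchronous pipeline parallelism via basis rotation. arXiv:2602.03515, 2026.
- Qiu, J., Xie, Z., Yan, X., Yang, Y., and Shu, Y. Zeroth-order optimization is secretly single-step policy optimization. arXiv:2506.14460, 2025.
- Shu, Y., Zhang, Q., He, K., and Dai, Z. Refining adaptive zeroth-order optimization at ease. In *Proc. ICML*, 2025.
- Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. In *Proc. ICML*, 2019.
- Xu, Y., Xu, Y., Yan, Y., Sutcher-Shepard, C., Grinberg, L., and Chen, J. Parallel and distributed asynchronous adaptive stochastic gradient methods. arXiv:2002.09095, 2020.
- Zaheer, M., Reddi, S., Sachan, D., Kale, S., and Kumar, S. Adaptive methods for nonconvex optimization. In *Proc. NeurIPS*, 2018.

## A. Related Work

**Adaptive ZOO.** The only earlier proof of the ZoAR theorem known to us is the source's, which follows the framework of Shu et al. (2025). It splits the gradient norm by Hölder's inequality. One factor is controlled by bias, variance and moment estimates. The other needs an auxiliary sequence, five error terms and a logarithmic sum. A quadratic inequality then joins the two. Our proof has none of these steps. Chen et al. (2026) use ZoAR but do not prove convergence of the full optimizer. Dbouk et al. (2026) analyze a method with a scalar preconditioner and without momentum or query reuse.

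**Decoupling and Delay.** Our techniques come from first-order optimization. Ward et al. (2019) and Zaheer et al. (2018) replace the preconditioner by one that is known before the sample is drawn. The latter use $\beta_2v_{t-1}$ and bound denominators by the stabilizing constant. Closest to our argument, Défossez et al. (2022) unroll the momentum and decouple each past gradient separately. Bounding staleness by delay times step length is standard for asynchronous methods (Agarwal & Duchi, 2011); see Xu et al. (2020) and Jung et al. (2026) for adaptive methods with delay. We apply these ideas to individual queries, including a baseline that depends on iterates computed after the query.

## B. Proofs

### B.1 Proof of the Basic Bounds

Summing over coordinates shows that $\nabla F$ is $L$-Lipschitz. Averaging over the ball gives the same for $\nabla F_\mu$, along with $|F_\mu|\le C$ and $\|\nabla F-\nabla F_\mu\|\le\mu L$.

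For $b=0$, identity (1) is the divergence theorem on the ball (Flaxman et al., 2005). It extends to every $b$ because $\mathbb Eu=0$, and it gives $\|\nabla F_\mu\|\le Cd/\mu=M/4$. With $h=\nabla F_\mu(\theta)$, smoothness gives
$$2C\ge F_\mu(\theta+h/L)-F_\mu(\theta-h/L)\ge\|h\|^2/L,$$
which completes (2).

Finally, $\|X_{t,r,k}\|\le M/2$ and $c_t\le2$. Hence $\|g_t\|\le M$, and (3) follows. ∎

### B.2 Proof of Lemma 3.1

Let $j=t-s+N$. Then $t-r+1\le j$ and $N\le j$. Decompose
$$X_{s,r,k}-h_t=Z+(h_{r-1}-h_t)+\tfrac d\mu\big(F_\mu(\theta_{r-1})-b_s\big)u_{r,k},$$
where
$$Z=\tfrac d\mu\big(y_{r,k}-F_\mu(\theta_{r-1})\big)u_{r,k}-h_{r-1}.$$
We show that the expected inner product of $P_th_t$ with each of the three terms is at most $jD$ in absolute value. Note that $LM\rho/\sqrt\zeta$ is the first summand of $D$.

*Gradient drift.* We have $\|h_{r-1}-h_t\|\le jL\rho$ and $\|P_th_t\|\le M/\sqrt\zeta$. The product is at most $jD$.

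*Baseline drift.* By (2) and (3), $|F_\mu(\theta_{r-1})-b_s|\le\sqrt{2LC}\,N\rho$ and $\|P_th_t\|\le\sqrt{2LC/\zeta}$. The inner product is thus at most $(2Cd/\mu)LN\rho/\sqrt\zeta\le jD$ in absolute value.

*Noise.* We have $\|Z\|\le M$, and by (1), $Z$ has mean zero given the first $r-1$ steps. Those steps determine $h_{r-1}$ and
$$\tilde P=\operatorname{diag}\big(\beta_2^{\,t-r+1}v_{r-1}+\zeta\big)^{-1/2}.$$
Hence $\mathbb E\langle\tilde Ph_{r-1},Z\rangle=0$. Every coordinate of
$$v_t-\beta_2^{\,t-r+1}v_{r-1}=(1-\beta_2)\sum_{\tau=r}^t\beta_2^{\,t-\tau}m_\tau^2$$
lies in $[0,\,j(1-\beta_2)M^2]$. The map $x\mapsto(x+\zeta)^{-1/2}$ is $\zeta^{-3/2}$-Lipschitz on $[0,\infty)$, so $\|P_t-\tilde P\|\le j(1-\beta_2)M^2/\zeta^{3/2}$. Therefore
$$\begin{aligned}|\mathbb E\langle P_th_t,Z\rangle|&=\big|\mathbb E\langle P_t(h_t-h_{r-1})+(P_t-\tilde P)h_{r-1},\,Z\rangle\big|\\&\le M\left(\frac{jL\rho}{\sqrt\zeta}+\frac{j(1-\beta_2)M^3}{\zeta^{3/2}}\right)=jD .\qquad∎\end{aligned}$$

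### B.3 Proof of Thm. 3.2 and Cor. 3.3

Unroll $m_t=\alpha\sum_{s=1}^t\beta_1^{t-s}g_s$. Lemma 3.1, with $Q_t\ge0$ and $c\le c_s\le2$, gives
$$\mathbb E\langle P_th_t,m_t\rangle\ge c(1-\beta_1^t)Q_t-6D\,\alpha\sum_{i\ge0}\beta_1^i(i+N)\ge c(1-\beta_1^t)Q_t-\frac{6ND}{\alpha},$$
because $\alpha\sum_{i\ge0}\beta_1^i(i+N)=N+\beta_1/\alpha\le N/\alpha$.

Smoothness, applied at the new iterate $\theta_t$, gives
$$F_\mu(\theta_{t-1})-F_\mu(\theta_t)\ge\eta\langle P_th_t,m_t\rangle-\tfrac12L\rho^2\ge\eta\langle P_th_t,m_t\rangle-\eta D .$$
Taking expectations and summing over $t$, we obtain
$$c\sum_{t=1}^T(1-\beta_1^t)Q_t\le\frac\Delta\eta+\frac{7NDT}{\alpha}.$$
Since $Q_t\le M^2/\sqrt\zeta$, we have $\sum_t\beta_1^tQ_t\le M^2/(\alpha\sqrt\zeta)$. Since $v_{t,i}\le\beta_2\|v_0\|+M^2$ for $t\ge1$, we have $\mathbb E\|h_t\|^2\le\Lambda Q_t$. This proves Thm. 3.2.

Under the hypotheses of Cor. 3.3, all three terms of the bound are $O(\epsilon^2)$. Jensen's inequality and (2) give the corollary. ∎

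### B.4 Proof of Thm. 3.4

Let $Y=\frac1T\sum_{t=1}^T\mathbb E\|h_t\|$. By (2), it suffices to prove
$$Y\le\max\big\{(\zeta^{1/4}+\sqrt\Xi)\epsilon,\ A\epsilon^2,\ AG\big\}. \tag{7}$$
From (4) and (5) we keep only
$$L\eta\le\frac{\alpha\epsilon^2}{128d},\qquad 1-\beta_2\le\frac{\alpha\eta\sqrt\zeta\,\epsilon^2}{4dM^2},\qquad T\ge\frac{4dM^2}{\alpha\eta^2\sqrt\zeta\,\epsilon^2}. \tag{8}$$
Substituting these in Thm. 3.2, with $\Delta\le2C$ and $c\ge1/d$, gives
$$Y^2\le\Lambda\epsilon^2\left[\frac{C\eta\sqrt\zeta}{2M^2}+\frac{\eta^2}4+\frac{7NM^2}{\zeta}\Big(\frac1{128}+\frac\eta4\Big)\right]. \tag{9}$$
Also $A^2\ge8/(1-\beta_2)$, since $(1+\beta_1)^2\ge4\beta_1$. With (8) and the definition of $G$, this yields
$$A^2\epsilon^4\ge\frac{2^{12}LM^2}{\sqrt\zeta},\qquad A^2G^2\ge dG_\mu^2\,\frac{16(N-1)}{\zeta}\Big(\frac{L\eta}{1-\beta_2}\Big)^2. \tag{10}$$

**Small $\epsilon$, any $\mu$.** As $\epsilon\to0$, (9) gives $Y=O(\epsilon)$, while (10) keeps $A\epsilon^2$ above a positive constant. So (7) holds.

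**Any $\epsilon$, with $\mu\le4d$.** In this case $C\le M$. We always have $Y^2\le\min\{2LC,\,dG_\mu^2\}$, so (7) is immediate unless
$$\text{(a) }\sqrt\zeta\,\epsilon^2<2LC,\qquad\text{(b) }A^2\epsilon^4<2LC,\qquad\text{(c) }A^2G^2<dG_\mu^2 .$$
Assume all three.

- By (a) and (8), $\eta\sqrt\zeta<M/64$ and $(1-\beta_2)/(L\eta)<1/(2M)$.
- By (b) and (10), $\sqrt\zeta>2^{11}M$. Hence $\eta<2^{-17}$.
- By (c), (10) and the first item, $N-1<\zeta/(64M^2)$. Hence $NM^2/\zeta<1/32$.

Each of the three summands in the bracket of (9) is now below $1/128$, so the bracket is below $1/2$. Since $\Xi\ge\sqrt{\beta_2\|v_0\|}$ and $M\le\sqrt\zeta$, we also have $\Lambda\le2(\sqrt\zeta+\Xi)$. Thus $Y^2\le(\sqrt\zeta+\Xi)\epsilon^2$, which gives (7). ∎

**Remark (repaired horizon).** The theorem also holds if (5) is replaced by
$$T\ge\max\left\{\frac{4dM^2}{\alpha^2\eta\sqrt\zeta\,\epsilon^2},\ \frac{8(1-\kappa)\Delta}{c\alpha\eta\epsilon^2}\right\},$$
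which has order $\epsilon^{-4}$. Here $c=1$ for the unbiased normalization. The first two summands in (9) are then replaced by $\alpha/(8(1-\kappa))$ and $\eta/4$.

We may assume $\sqrt\zeta\,\epsilon^2<M^2$, because otherwise $Y\le M$ gives (7). In both cases above $\eta<2^{-17}$, so (8) gives $1-\beta_2\le\alpha/4$. Hence $1-\kappa\ge\beta_2-\beta_1\ge3\alpha/4$, and the first summand is at most $1/6$. Both cases conclude as before.

### B.5 Proof of Prop. 3.5

Take $d=N=1$, $f(\theta;\xi)=R\sin(\theta/R)$, $\mu=R/2$ and $\theta_0=0$. The assumptions hold with $C=R$, $L=1/R$, $L_0=G_\mu=1$, $\sigma_\xi=0$ and $\sigma_\mu=2R$. In particular $M=8$. Set
$$\zeta=v_0=1,\qquad \epsilon=\tfrac1{100},\qquad \beta_1=\tfrac12,\qquad \beta_2=1-\tfrac{\epsilon^2}4,\qquad \eta=\frac{(1-\kappa)\epsilon^2R}{256}\le\frac{\epsilon^2R}{512}.$$

Fix $R$ so large that the minimum in (4) is its second entry and the first two entries of (5) are below $1$. Then (4) holds. The third entry of (5) is $2\epsilon^{-2}\ln(\beta_2^T+16)<6\epsilon^{-2}$, so the least admissible $T$ is at most $6\epsilon^{-2}$.

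By (3), $|\theta_t|\le8\eta T<R/10$ for all $t\le T$. The left side of (6) is therefore at least $\cos(0.1)>0.99$, for every $K$.

On the right side, $A\epsilon^2=6\epsilon$, $\mu L_1=1/2$, $U=0$ and $B_1^2=\beta_2+36\eta^2/(R\epsilon)^2<2$. As $K\to\infty$, the quantities $V$, $G$ and $B_2$ tend to zero. The right side tends to $6\epsilon+(1+\sqrt{B_1})\epsilon+1/2<0.59$. So (6) fails for large $K$. ∎

## C. Limitations

Thm. 3.2 uses the worst-case bound $M$ and negative powers of $\zeta$. It proves convergence, but it does not show that query reuse reduces variance. Inequality (6) says little about this either. By (2) and (10), whenever $\sqrt\zeta\le2^{11}M^2/C$, its first term alone bounds $\|\nabla F_\mu\|$ at every point. Finally, like the source's theorem, our results use the baseline $b_t$ built from $F_\mu$, whereas implementations use an empirical average.
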